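\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\one{\mathbf{1}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\bpi{\bm{\pi}}
\def\bnu{\bm{\nu}}
\def\N{\mathbb{N}}
\def\Poi{\mathrm{Poi}}
\def\GT{\widehat{M}_0^{\text{GT}}}

\title{What does Good-Turing estimate when the Markov chain does not mix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the Good-Turing (GT) estimator and its windowed variants on Markov samples rely on spectral conditions or on a mixing time far below the sample size $n$. We prove a structure theorem that needs neither. For every Markov chain whose transition probabilities are at most $\delta\ge1/n$, the frequencies of rare symbols have, in aggregate, the statistics of Poisson variables with means $n\nu_x$, where the random distribution $\bnu$ is the average of the rows of the transition matrix used by the sample. The normalised error is $\sqrt\delta$ up to powers of $\ln(1/\delta)$, and this order cannot be improved. Nothing is assumed about the alphabet size, rank, spectrum or initial state. The general form of the theorem also covers matrices of rank $o(n)$ and sparse chains with few short returns. Three conclusions follow for these chains. GT converges to the missing mass of $\bnu$. Its bias for the missing \emph{stationary} mass is asymptotically never positive. It converges to the missing stationary mass if and only if two explicit conditions hold. The method also shows that, among chains with small transition probabilities, uniform i.i.d.\ sampling has the largest probability, on the exponential scale, of covering the alphabet in linear time.
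\end{abstract}

\section{Introduction}
The Good-Turing (GT) estimator \cite{Good} uses the proportion of singletons in a sample to estimate the probability of the symbols that the sample has missed. It works for i.i.d.\ samples because the frequency of a rare symbol is nearly Poisson \cite{MS,WVK}. Text, one of its main applications, is far from i.i.d. Topics persist for long stretches, and word frequencies are better fitted by mixtures of Poisson laws \cite{CG}. One would like to know what GT estimates on such data, and in which direction it errs.

Chandra, Thangaraj and Rajaraman \cite{CTR} asked for which Markov chains GT converges to the missing stationary mass. They gave sufficient conditions on the spectra of the matrices obtained by zeroing one column of the transition matrix, and proved risk bounds for rank-2 chains with a spectral gap. Later work changed the estimator. Pananjady, Muthukumar and Thangaraj \cite{PMT} introduced a windowed version with risk $T_{\text{mix}}/n$ up to a logarithm, and Skorski \cite{Sk} removed the logarithm with a block version. Related quantities are estimated in \cite{NMP,NMP2}. Bounds in terms of $T_{\text{mix}}/n$ are empty once the mixing time $T_{\text{mix}}$ reaches $n$, and they do not describe GT itself.

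We show that the Poisson structure behind GT does not require mixing. It is enough that the next few symbols are hard to predict and rarely repeat at once. Two earlier results point this way. Dubroff and Kahn \cite{DK} proved that a chain with small transition probabilities is exponentially unlikely to cover its state space in linear time. Downarowicz and Lacroix \cite{DL} proved that, in a fixed ergodic process of positive entropy, typical long blocks are not hit faster than a Poisson process would predict. Both results are one-sided. Here we identify the statistics of the frequencies, with an error bound that is uniform over alphabets.

\section{Missing mass of a Markov chain without mixing}
We largely use the notation of \cite{CTR}. Let $P$ be a transition probability matrix (t.p.m.) on a finite alphabet $\cX$ of size $K$. Fix an integer $r\ge1$, called the lag; the basic case is $r=1$. Let $X_{1-r},\ldots,X_n$ be a Markov chain with t.p.m.\ $P$ and any initial distribution. The sample is $X^n=(X_1,\ldots,X_n)$. With $I(\cdot)$ denoting an indicator, let $N_x\triangleq\sum_{t=1}^nI(X_t=x)$ and $\phi_l\triangleq\sum_xI(N_x=l)$. For a distribution $\bm\rho$ on $\cX$, define
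\[
M_l(\bm\rho,X^n)\triangleq\sum_{x\in\cX}\rho_x\,I(N_x=l),\qquad \widehat M_l^{\text{GT}}\triangleq\frac{(l+1)\phi_{l+1}}{n}.
\]
If the chain is stationary with state distribution $\bpi$, then $M_0(\bpi,X^n)$ is its \emph{missing stationary mass}.

Without mixing, no estimator of $M_0(\bpi,X^n)$ is uniformly consistent, since the sample reveals nothing about the weight of a closed class that it never enters. The distribution that does govern the sample is the \emph{context-averaged distribution} $\bnu$, given by
\begin{equation}
p_t(x)\triangleq P^r(X_{t-r},x),\qquad \Lambda_x\triangleq\sum_{t=1}^np_t(x),\qquad \nu_x\triangleq\Lambda_x/n.
\end{equation}
Pick one of the $n$ contexts $X_{t-r}$ at random and run the chain afresh from it for $r$ steps. Then $M_0(\bnu,X^n)$ is the probability of arriving at a symbol that is absent from the sample. For i.i.d.\ samples, $\bnu=\bpi$. In general, $\bnu$ is random and depends on the whole trajectory.

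For $\delta\in[1/n,1/4]$, we measure predictability and short returns by
\begin{align*}
\eta&\triangleq\frac1n\sum_{x\in\cX}\min\Big\{1,\ \sum_{t=1}^n(p_t(x)-\delta)_+\Big\},\\
\sigma&\triangleq\frac1n\,\big|\{x: X_s=X_t=x\text{ for some }1\le s<t\le n\text{ with }t-s<r\}\big|.
\end{align*}
Writing $\|Y\|_2\triangleq(E[Y^2])^{1/2}$, we set
\begin{equation}
\epsilon=\epsilon(r,\delta)\triangleq\big(r\ln(1/\delta)\big)^3\big(\sqrt\delta+\|\eta\|_2+\|\sigma\|_2\big).
\end{equation}
If $r=1$ and all entries of $P$ are at most $\delta$, then $\eta=\sigma=0$ and $\epsilon=\sqrt\delta\,\ln^3(1/\delta)$. A sequence of chains indexed by $n$, with arbitrary alphabets, is called \emph{diffuse} if $\epsilon(r_n,\delta_n)\to0$ for some choice of $r_n$ and $\delta_n$. Section \ref{sec:ex} gives examples. The parameters $r$ and $\delta$ belong to the analysis, and GT does not use them.

Our main contribution is a Poisson mixture law with error $O(\epsilon)$ for the frequencies of any Markov chain. From it we derive the quantity that GT estimates and, for diffuse chains, a complete answer to the convergence question of \cite{CTR}.

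\section{Main Results}

\subsection{Poisson mixture law}
Let $\N=\{0,1,\ldots\}$. For a bounded function $f$ on $\N$, let $\bar f(\lambda)\triangleq\sum_{k}f(k)e^{-\lambda}\lambda^k/k!$ be its mean under $\Poi(\lambda)$.

\begin{theorem}\label{thm:main}
For every $m\in\N$ there is a constant $C_m$ with the following property. Let $f_x:\N\to[-1,1]$, $x\in\cX$, be non-random functions with $f_x(k)=0$ for $k>m$. For every t.p.m., initial distribution, $r\ge1$, $\delta\in[1/n,1/4]$ and $i\in\{0,1\}$,
\begin{equation}
\Big\|\frac1n\sum_{x\in\cX}(\Lambda_x)^i\,\big(f_x(N_x)-\bar f_x(\Lambda_x)\big)\Big\|_2\ \le\ C_m\,\epsilon. \label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Section \ref{sec:main}.
\end{proof}

For instance, $\phi_l$ is within $O(\epsilon n)$ of $\sum_xe^{-\Lambda_x}\Lambda_x^l/l!$, although neither quantity need be concentrated. The difficulty is that a visit to $x$ can change the entire future of the chain, and with it $\Lambda_x$. The theorem says that this feedback is negligible when summed over the alphabet.

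The field $\Lambda$ is a relative of the soft local time of Popov and Teixeira \cite{PT}. Bou-Rabee and de la Pe\~na \cite{BP} compare sums $\sum_tf(X_t)$, which are linear in the frequencies, with their decoupled versions without assuming mixing. The statistics in \eqref{eq:main} are nonlinear, which is why the feedback has to be controlled.

\subsection{Convergence of GT to the context-averaged missing mass}

\begin{theorem}\label{thm:GT}
\begin{enumerate}
\item For every Markov chain and every $l\in\N$,
\[
E\big[(\widehat M_l^{\text{GT}}-M_l(\bnu,X^n))^2\big]\le C'_l\,\epsilon^2,
\]
where $C'_l$ depends only on $l$.
\item Let $r=1$ and $1/n\le\delta\le1/16$. There are universal constants $c,C>0$ such that
\begin{equation}
c\,\delta\ \le\ \sup E\big[(\GT-M_0(\bnu,X^n))^2\big]\ \le\ C\,\delta\ln^6(1/\delta), \label{eq:sharp}
\end{equation}
where the supremum is over all finite alphabets, initial distributions and t.p.ms with entries at most $\delta$.
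\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} with $i=0$, $f_x(k)=I(k=l+1)$, and again with $i=1$, $f_x(k)=I(k=l)$. Both $\widehat M_l^{\text{GT}}$ and $M_l(\bnu,X^n)$ are then within $O(\epsilon)$ in $L^2$ of $\frac1n\sum_xe^{-\Lambda_x}\Lambda_x^{l+1}/l!$. This gives the upper bounds. The lower bound is proved in Section \ref{sec:lb}.
\end{proof}
The lower bound shows that the power of $\delta$ in Theorem \ref{thm:main} is the best possible.

\subsection{Missing stationary mass}
In this subsection the chain is stationary. Let $Q_x(l)\triangleq\Pr(N_x=l)$. As in \cite{CTR},
\[
Q_x(0)=\bpi^{\sim x}(P^{\sim x})^{n-1}\one,
\]
where $P^{\sim x}$ and $\bpi^{\sim x}$ are $P$ and $\bpi$ with the $x$-th column and the $x$-th entry set to zero.

\subsubsection{Sign of the bias}
Up to a small error, GT underestimates on average, and the chain leaves at least as much mass unseen as i.i.d.\ sampling from $\bpi$.

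\begin{theorem}\label{thm:sign}
There is a universal constant $C$ such that, for every stationary chain,
\[
\max\Big\{E[\GT],\ \sum_{x\in\cX}\pi_xe^{-n\pi_x}\Big\}\ \le\ E[M_0(\bpi,X^n)]+C\epsilon\ln(1/\delta).
\]
\end{theorem}
\begin{proof}
Let $\mu_x\triangleq n\pi_x=E[\Lambda_x]$, $\alpha_x\triangleq E[e^{-\Lambda_x}]$ and $\alpha'_x\triangleq E[\Lambda_xe^{-\Lambda_x}]$. Theorem \ref{thm:main} with $i=0$ and $f_x(k)=\pm I(k=l)$, for $l=0,1$ and suitable signs, gives
\begin{equation}
\sum_x|Q_x(0)-\alpha_x|+\sum_x|Q_x(1)-\alpha'_x|\le C\epsilon n. \label{eq:L1}
\end{equation}
Jensen's inequality gives $\alpha_x\ge e^{-\mu_x}$. Also,
\begin{equation}
c_x\triangleq\mu_x\alpha_x-\alpha'_x=E\big[(\Lambda_x-\mu_x)(e^{-\mu_x}-e^{-\Lambda_x})\big]\ge0. \label{eq:cov}
\end{equation}
Let $\ell=\ln(1/\delta)$, and let $y_x$ stand for either $\alpha'_x$ or $\mu_xe^{-\mu_x}$. Then
\[
\sum_xy_x\ \overset{(a)}{\le}\ \sum_x\min\{\mu_x,\ell\}\,\alpha_x+\delta n\ \overset{(b)}{\le}\ \sum_x\mu_xQ_x(0)+C\ell\epsilon n+\delta n.
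\]
Step $(a)$ combines $y_x\le\mu_x\alpha_x$ with $y_x\le\ell\alpha_x+\delta\mu_x$, which follows from $\lambda e^{-\lambda}\le\ell e^{-\lambda}+\delta\lambda$ for $\lambda\ge0$. Step $(b)$ is \eqref{eq:L1}. Divide by $n$, use $\delta\le\epsilon$, and use \eqref{eq:L1} again to replace $\sum_x\alpha'_x$ by $E[\phi_1]$.
\end{proof}
The covariance \eqref{eq:cov} measures the burstiness of the symbol $x$. It vanishes exactly when $\Lambda_x$ is non-random.

\subsubsection{Necessary and sufficient conditions for convergence}

\begin{theorem}\label{thm:iff}
Consider a diffuse sequence of stationary chains, with $n\to\infty$.
\begin{enumerate}
\item The bias $E[\GT-M_0(\bpi,X^n)]$ tends to $0$ if and only if
\begin{equation}
\sum_{x\in\cX}\Big(\pi_x+\frac1n\Big)\,\Big|\bpi^{\sim x}(P^{\sim x})^{n-1}\one-e^{-n\pi_x}\Big|\ \to\ 0. \label{eq:c1}
\end{equation}
\item The risk $E[(\GT-M_0(\bpi,X^n))^2]$ tends to $0$ if and only if \eqref{eq:c1} holds and
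\begin{equation}
\mathrm{Var}\Big(\frac1n\sum_{t=1}^ne^{-n\pi_{X_t}}\Big)\ \to\ 0. \label{eq:c2}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Section \ref{sec:iff}.
\end{proof}
The sufficient conditions in \cite{CTR} bound the Perron eigenvalue of $P^{\sim x}$ by $1-c_0\pi_x$, and also restrict the eigenvectors and the number of non-zero eigenvalues. Condition \eqref{eq:c1} is the exact requirement for diffuse chains. On average over $x$, the probability of avoiding $x$ must be $e^{-n\pi_x}$, with constant $1$ in the exponent.

\subsection{Number of missing symbols}
The method also works on the scale of large deviations.

\begin{theorem}\label{thm:cover}
For $\omega\in(0,1]$ and $z>0$ there is a constant $c(\omega,z)$ such that every chain on $K$ states with transition probabilities at most $\delta\le1/4$, and any initial distribution, satisfies
\begin{equation}
E[\omega^{\phi_0}]\le\big(1-(1-\omega)e^{-zn/K}\big)^K\Big(\frac{e^{z-1}}{z}\Big)^n\exp\big\{c(\omega,z)(n+K)\sqrt\delta\ln(1/\delta)\big\}. \label{eq:pgf}
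\end{equation}
In particular, fix $C>0$, take $n=\lfloor CK\rfloor$ and let $\delta\to0$, so that $K\to\infty$.
\begin{enumerate}
\item For each fixed $u>0$, $\Pr\big(\phi_0\le(e^{-C}-u)K\big)\le e^{-2u^2K+o(K)}$.
\item If $C>1$, then $\Pr(\phi_0=0)\le e^{o(K)}\,\Pr_{\mathrm{unif}}(\phi_0=0)$, where $\Pr_{\mathrm{unif}}$ refers to $n$ i.i.d.\ uniform samples.
\end{enumerate}
\end{theorem}
\begin{proof}
Section \ref{sec:cover}.
\end{proof}
For these chains, \cite[Theorem 1.2]{DK} gives $\Pr(\phi_0=0)=e^{-\Omega(K)}$. The discussion of \cite[Question 1.8]{DK} raises the possibility that the complete graph is roughly the worst case. Part 2 confirms this, with the exact exponent, among all graphs whose minimum degree tends to infinity.

\subsection{Illustrations}\label{sec:ex}
With $r=1$, we have $\sigma=0$, and $n\eta$ is at most the number of columns of $P$ containing an entry above $\delta$. A sequence is therefore diffuse if this number is $o(n)$ for every fixed $\delta$. This gives the first two families below.
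\begin{itemize}
\item \emph{Rank $o(n)$, with any spectral gap.} If $P$ has rank $k$, choose $k$ rows spanning a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\sum_x\max_yP(y,x)\le k$, and at most $k/\delta$ columns have an entry above $\delta$.
\item \emph{Spread-out rows, with any rank.} This includes all t.p.ms whose largest entry tends to $0$, such as random walks on graphs of growing minimum degree. It also includes the power-law t.p.ms of \cite{CTR}, whose $j$-th column is bounded by $1/j$.
\item \emph{Sparse chains.} Let the chains be stationary and let $\gamma<1$. Suppose that, for each fixed $r$, the entries of $P^r$ are eventually at most $\gamma^r$ and $\Pr(X_{1+r}=X_1)\to0$. For large fixed $r$, we get $\epsilon(r,\gamma^r)\to(r^2\ln(1/\gamma))^3\gamma^{r/2}$, so the sequence is diffuse. Walks on de Bruijn graphs of growing dimension are an example.
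\end{itemize}

The two missing masses can differ on a diffuse chain. Let $P$ be block diagonal with two $n\times n$ blocks of entries $1/n$, and let $\bpi$ be uniform. Then $\GT$ and $M_0(\bnu,X^n)$ tend to $e^{-1}$, while $M_0(\bpi,X^n)$ tends to $(1+e^{-1})/2$.

Neither $\eta$ nor $\sigma$ can be dropped from $\epsilon$. On a deterministic cycle of length $2n$, we have $\GT=1$, $M_0(\bnu,X^n)=0$ and $M_0(\bpi,X^n)=1/2$. Next, take the chain that holds with probability $1/2$ and otherwise jumps uniformly on a huge alphabet. Here $\eta=0$ for $\delta=2^{1-r}$, but $\GT\to1/4$ and $M_0(\bnu,X^n)\to1-2^{-r}$.

\section{Conclusion and Future Directions}
The rare symbols of a diffuse Markov chain have Poisson mixture statistics, whether or not the chain mixes. GT therefore estimates the probability of a new symbol, averaged over the observed contexts. Burstiness biases it downwards for the missing stationary mass, and Theorem \ref{thm:iff} says exactly when its error vanishes.

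Several questions remain. The bounds in \eqref{eq:sharp} differ by a power of $\ln(1/\delta)$. The lower bound concerns GT, so the minimax rate for $M_0(\bnu,X^n)$ is open. Our bounds do not improve with fast mixing, where the estimators of \cite{PMT,Sk} retain their optimal or near-optimal guarantees for $M_0(\bpi,X^n)$. Finally, chains with frequent short returns may obey a compound Poisson version of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Both sides of \eqref{eq:main} are continuous in $P$, so we may assume that all entries of $P$ are positive. We write $a\lesssim b$ when $a\le Cb$ with $C$ depending only on $m$. Let $\ell\triangleq\ln(1/\delta)>1$, and let $\cF_t$ be the $\sigma$-field generated by the chain up to time $t$. Define
\begin{gather*}
e_t(x)\triangleq I(X_t=x),\qquad \xi_t(x)\triangleq e_t(x)-p_t(x),\\
N_t(x)\triangleq\sum_{s=1}^te_s(x),\qquad \Lambda_t(x)\triangleq\sum_{s=1}^tp_s(x),\qquad \lambda_t(x)\triangleq\sum_{s=t+1}^np_s(x),
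\end{gather*}
with empty sums equal to $0$. Note that $E[\xi_t(x)\mid\cF_{t-r}]=0$ and that $\Lambda_t(x)$ is $\cF_{t-r}$-measurable.

We will reduce \eqref{eq:main} to a sum of the $\xi_t(x)$ whose coefficients depend on the future through $\lambda_t(x)$. The following lemma bounds such sums.

\begin{lemma}\label{lem:key}
Let $P$ have positive entries. Let $a_t(x)\in\{0,1\}$ and $g_{t,x}:\N\to\mathbb R$ be $\cF_{t-r}$-measurable, with $|g_{t,x}|\le a_t(x)$. Put $w_t(x)\triangleq a_t(x)(e_t(x)+p_t(x))$. Suppose that $\sum_tw_t(x)\le L$ for all $x$, where $L\ge r\ell$ is non-random. Then
\[
\Big\|\sum_{t,x}\xi_t(x)\,\bar g_{t,x}(\lambda_t(x))\Big\|_2\lesssim n\big(L^2\sqrt\delta+L\|\eta\|_2\big).
\]
\end{lemma}
\begin{proof}
Appendix \ref{app:A}.
\end{proof}

\subsection{A telescoping identity}
Fix $x$ and suppress it in time-indexed quantities. Let
\[
F_t(k)\triangleq(\Lambda_x)^i\,E'[f_x(k+\Poi(\lambda_t))],\qquad D_t\triangleq F_t(N_t)-F_{t-1}(N_{t-1}),
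\]
where $E'$ averages only over the displayed auxiliary variable. Then $\sum_{t=1}^nD_t$ is the $x$-th summand in \eqref{eq:main}. Since $\Lambda_x=\Lambda_t+\lambda_t$ and $\lambda\Pr(\Poi(\lambda)\le m)\le m+1$,
\[
|F_t(k)|\le b_t\triangleq(\Lambda_t+m+1)\,I(N_{t-r}\le m)\qquad\text{for all }k\ge N_{t-r}.
\]
Moreover $F_{t-1}(k)=E'[F_t(k+\Poi(p_t))]$, which gives
\begin{equation}
|D_t|\le2b_t(e_t+p_t). \label{eq:crude}
\end{equation}
With $\nabla F(k)\triangleq F(k+1)-F(k)$, we also have
\[
D_t=\xi_t\,\nabla F_t(N_{t-1})+E'[F_t(N_{t-1}+\mathrm{Ber}(p_t))]-E'[F_t(N_{t-1}+\Poi(p_t))].
\]
The total variation distance between $\mathrm{Ber}(p)$ and $\Poi(p)$ is at most $p^2$. Hence
\begin{equation}
|D_t-\xi_t\nabla F_t(N_{t-r})|\le2b_tp_t^2+4b_t(e_t+p_t)\,I(N_{t-1}\ne N_{t-r}). \label{eq:fine}
\end{equation}
Let $d_t(k)\triangleq\nabla f_x(N_{t-r}+k)$ for $k\in\N$, and $d_t(-1)\triangleq0$. Set $g_t(k)\triangleq d_t(k)$ if $i=0$, and $g_t(k)\triangleq\Lambda_td_t(k)+k\,d_t(k-1)$ if $i=1$. For $Y\sim\Poi(\lambda)$, we have $\lambda E'[d_t(Y)]=E'[Yd_t(Y-1)]$. Therefore
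\begin{equation}
\nabla F_t(N_{t-r})=\bar g_t(\lambda_t),\qquad |g_t|\le2b_t, \label{eq:g}
\end{equation}
and $g_t$ is $\cF_{t-r}$-measurable.

\subsection{Terms with large past intensity}
Let $j_0\triangleq\lceil4\ell\rceil$ and $U\triangleq\sum_{t,x}|D_t(x)|\,I(\Lambda_t(x)>rj_0)$. Use \eqref{eq:crude}, the Cauchy-Schwarz inequality with $\sum_{t,x}(e_t+p_t)=2n$, and conditioning on $\cF_{t-r}$. This gives
\begin{equation}
E[U^2]\le16n\sum_xE\Big[\sum_tp_t\,b_t^2\,I(\Lambda_t>rj_0)\Big]. \label{eq:U}
\end{equation}
We claim that, for each $x$ and each integer $j\ge2$,
\begin{equation}
\Pr(\Lambda_t>rj\text{ and }N_{t-r}\le m\text{ for some }t\le n)\le2^me^{(3-j)/2}E[\Lambda_x]. \label{eq:tail}
\end{equation}
Let $N^c_t$ and $\Lambda^c_t$ be the parts of $N_t$ and $\Lambda_t$ coming from times in the residue class $c$ modulo $r$. On the event in \eqref{eq:tail}, $\Lambda_{t-r}>r(j-1)$. So some class has $\Lambda^c_{t-r}>j-1$ and $N^c_{t-r}\le m$.

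Along the times of class $c$, the process $2^{-N^c_t}e^{\Lambda^c_t/2}$ is a supermartingale, because $(1-p/2)e^{p/2}\le1$. The probability that $\Lambda^c_t$ ever reaches $1$ is at most $E[\Lambda^c_n]$, and the supermartingale is at most $e$ at the first such time. By the maximal inequality from that time on, it reaches $2^{-m}e^{(j-1)/2}$ with conditional probability at most $2^me^{(3-j)/2}$. Summing over $c$ proves \eqref{eq:tail}.

The times with $rj<\Lambda_t\le r(j+1)$ have $\sum_tp_t\le2r$ and $b_t\le r(j+m+2)$. Since $\sum_x\Lambda_x=n$, \eqref{eq:U} and \eqref{eq:tail} give
\begin{equation}
E[U^2]\lesssim n^2r^3\sum_{j\ge j_0}j^2e^{-j/2}\lesssim n^2r^3e^{-j_0/4}\le n^2r^3\delta. \label{eq:Ufinal}
\end{equation}

\subsection{The remaining terms}
Let $a_t(x)\triangleq I(N_{t-r}(x)\le m,\ \Lambda_t(x)\le rj_0)$ and $L\triangleq rj_0+m+r$, so that $r\ell\le L\lesssim r\ell$. A term with $a_t(x)=0$ either vanishes or is counted in $U$. For each $x$, we have $\sum_ta_tp_t\le rj_0$ and $\sum_ta_te_t\le m+r$. Thus $\sum_tw_t\le L$. Also $a_tb_t\le L$.

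The definition of $\eta$ now gives $\sum_{t,x}a_t(p_t-\delta)_+\le Ln\eta$. It follows that
\[
\sum_{t,x}a_tp_t^2\ \overset{(a)}{\le}\ \delta n+Ln\eta,\qquad
\sum_{t,x}w_t\,I(N_{t-1}\ne N_{t-r})\ \overset{(b)}{\le}\ Ln\sigma+r\delta n+Ln\eta.
\]
Step $(a)$ uses $p^2\le\delta p+(p-\delta)_+$. In $(b)$, only symbols counted by $\sigma$ contribute to the $e_t$ part. For the $p_t$ part, fewer than $r$ symbols contribute at each time.

By \eqref{eq:fine} and \eqref{eq:g},
\[
\Big|\sum_{t,x}a_tD_t-\sum_{t,x}a_t\,\xi_t\,\bar g_t(\lambda_t)\Big|\lesssim nL^2(\delta+\eta+\sigma).
\]
Lemma \ref{lem:key}, applied to $a_tg_t/(2L)$, bounds the $L^2$ norm of the second sum by a constant times $n(L^3\sqrt\delta+L^2\|\eta\|_2)$. Together with \eqref{eq:Ufinal}, this proves Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:GT}, Lower bound}\label{sec:lb}
Let $d\triangleq\lfloor\delta^{-1/2}\rfloor\ge4$, and let $H\ge1/\delta$ be a large integer. The states are the strings of length at most $n$ over $H$ letters, and $X_0$ is the empty string.

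From a string of length less than $n$, the chain \emph{jumps} with probability $\delta$ to each of its $d$ longest non-empty proper prefixes, or to each of them if there are fewer than $d$. With the remaining probability it \emph{pushes}, that is, it appends a uniformly random letter. Strings of length $n$ move to a uniformly random string of length one. All transition probabilities are at most $\delta$. Below, $o(1)$ refers to $H\to\infty$ with $n$ and $\delta$ fixed.

Let $T$ be the number of pushes. Every non-empty prefix of the current string has already appeared in the sample. So the mass that $P(X_{t-1},\cdot)$ gives to missing symbols is within $n/H$ of the probability of a push. Thus $E[nM_0(\bnu,X^n)]=E[T]-o(1)$. Only pushes create new symbols, so $\phi_1\le T-|\{x:N_x\ge2\}|$.

With probability $1-o(1)$, all appended letters are distinct. Suppose that this holds, that step $t\ge d+2$ is a jump, and that the preceding $d+1$ steps are pushes. Then step $t$ is exactly the second visit to $X_t$. This pattern of steps has probability at least
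\[
d\delta(1-d\delta)^{d+1}\ \ge\ \tfrac12\sqrt\delta\,(1-1/d)^{d+1}\ \ge\ \tfrac12(3/4)^5\sqrt\delta.
\]
There are $n-d-1\ge n/2$ such times $t$, because $n\ge d^2$. For large $H$ we conclude that $E[M_0(\bnu,X^n)-\GT]\ge\sqrt\delta/20$. The lower bound in \eqref{eq:sharp} follows by Jensen's inequality. \qed

\section{Proof of Theorem \ref{thm:iff}}\label{sec:iff}
Choose $r_n,\delta_n$ with $\epsilon\to0$. We keep the notation $\mu_x,\alpha_x,c_x$ from the proof of Theorem \ref{thm:sign}, and put $d_x\triangleq\Lambda_x-\mu_x$. For fixed $T\ge1$, let $S\triangleq\{x:\mu_x\le T\}$, so that $|S^c|\le n/T$. Define
\[
A_n(T)\triangleq\frac1n\sum_{x\in S}c_x,\qquad
A'_n(T)\triangleq\frac1n\sum_{x\in S}(1+\mu_x)(\alpha_x-e^{-\mu_x}),\qquad
B_n(T)\triangleq\sum_{x\notin S}\pi_xQ_x(0).
\]
All three are non-negative, and the first two are non-decreasing in $T$. Since $E[d_x]=0$,
\[
c_x=e^{-\mu_x}E[d_x(1-e^{-d_x})],\qquad \alpha_x-e^{-\mu_x}=e^{-\mu_x}E[e^{-d_x}-1+d_x].
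\]
For $x\in S$ we have $d_x\ge-T$. On $[-T,\infty)$, both $d(1-e^{-d})$ and $e^{-d}-1+d$ lie between positive multiples of $\min\{d^2,|d|\}$, with constants depending only on $T$. So $A_n(T)\to0$ if and only if $A'_n(T)\to0$.

\subsection{Part 1}
Let $\Sigma_n$ denote the sum in \eqref{eq:c1}. Apply \eqref{eq:L1} on $S$, and use $|S^c|\le n/T$ and $e^{-\mu_x}\le1/T$ on $S^c$. For each fixed $T$,
\begin{align}
E[M_0(\bpi,X^n)-\GT]&=A_n(T)+B_n(T)+O(1/T)+o(1),\label{eq:i1}\\
\Sigma_n&=A'_n(T)+B_n(T)+O(1/T)+o(1),\label{eq:i2}
\end{align}
with universal constants in $O(1/T)$. Consider the condition
\begin{equation}
A_n(T)\to0\text{ for every }T,\qquad\text{and}\qquad\lim_{T\to\infty}\limsup_{n\to\infty}B_n(T)=0. \label{eq:star}
\end{equation}
It implies that the left sides of \eqref{eq:i1} and \eqref{eq:i2} both tend to $0$.

Conversely, suppose that the left side of \eqref{eq:i1} tends to $0$. Then $\limsup_nA_n(T)$ and $\limsup_nB_n(T)$ are $O(1/T)$. The former is non-decreasing in $T$, so it vanishes, and \eqref{eq:star} holds. The same argument with $A'_n$ shows that $\Sigma_n\to0$ implies \eqref{eq:star}. This proves part 1.

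\subsection{Part 2}
Vanishing risk implies vanishing bias. So both statements in part 2 imply \eqref{eq:star}, and we may assume it. Apply Theorem \ref{thm:main} with $i=0$ and
\[
f_x(k)=I(x\in S)\big(I(k=1)-\mu_xI(k=0)\big)/T.
\]
Bounding the contribution of $S^c$ directly, we get
\[
E\Big|\GT-M_0(\bpi,X^n)-\frac1n\sum_{x\in S}d_xe^{-\Lambda_x}\Big|\le B_n(T)+\frac1T+o(1).
\]
Replacing $e^{-\Lambda_x}$ by $e^{-\mu_x}$ costs at most $A_n(T)$, because the integrand in \eqref{eq:cov} is non-negative. Extending the sum to all $x$ then costs at most $2e^{-T}$.

Let $Y\triangleq\frac1n\sum_te^{-n\pi_{X_t}}$. Then
\[
Y-E[Y]-\frac1n\sum_xd_xe^{-\mu_x}=\frac1n\sum_{t,x}\xi_t(x)e^{-\mu_x}.
\]
The right side is a sum of $r$ martingales, one for each residue class, and has $L^2$ norm at most $r/\sqrt n\le\epsilon$. Let $n\to\infty$ and then $T\to\infty$. We find that $\GT-M_0(\bpi,X^n)-(Y-E[Y])$ tends to $0$ in $L^1$, and hence in $L^2$ since it is bounded. So the risk vanishes exactly when \eqref{eq:c2} holds. \qed

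\section{Proof of Theorem \ref{thm:cover}}\label{sec:cover}
We use the notation of Section \ref{sec:main} with $r=1$. Constants in $O(\cdot)$ may depend on $\omega$ and $z$. Let $\psi(\lambda)\triangleq\ln(1-(1-\omega)e^{-z\lambda})$ for $\lambda\ge0$. This function is concave and satisfies $\psi'=z(e^{-\psi}-1)$. Its second and third derivatives are $O(1/(1+\lambda))$.

Let $u_t(x)\triangleq I(N_t(x)=0)$. Telescoping $\sum_xu_t(x)\psi(\lambda_t(x))$ from $t=0$ to $t=n$, and using $\sum_{t,x}p_t(x)^2\le\delta n$, gives
\begin{equation}
\phi_0\ln\omega=\sum_x\psi(\Lambda_x)+\Psi+O(\delta n)\le K\psi(n/K)+\Psi+O(\delta n), \label{eq:tele}
\end{equation}
where
\[
\Psi\triangleq-\sum_{t,x}u_{t-1}(x)\big[e_t(x)\psi(\lambda_t(x))+p_t(x)\psi'(\lambda_t(x))\big].
\]

Let $q\triangleq\sqrt\delta$, and let $B_1,\ldots,B_n$ be i.i.d.\ $\Poi(q)$ and independent of the chain. Put $Z_t(y)\triangleq\sum_{s\le t}B_sI(X_{s-1}=y)$. For $\zeta\in\N^{\cX}$, let $\Psi(\zeta)$ be $\Psi$ with $\lambda_t(x)$ replaced by
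\[
\widehat\lambda_t(x)\triangleq q^{-1}\sum_y(\zeta(y)-Z_t(y))_+\,P(y,x).
\]
For fixed $\zeta$ and $B$, this quantity is $\cF_{t-1}$-measurable. Write $\chi_t\triangleq\sum_xp_t(x)\exp\{-u_{t-1}(x)\psi(\widehat\lambda_t(x))\}$. The $t$-th factor of $e^{\Psi(\zeta)}$ has conditional mean $\chi_te^{-z(\chi_t-1)}\le e^{z-1}/z$. Hence $E[e^{\Psi(\zeta)}]\le(e^{z-1}/z)^n$.

Average this bound over $\zeta$ with the probability weights $(1-q)^Kq^{\sum_y\zeta(y)}$, and keep only the term $\zeta=Z_n$. We obtain
\begin{equation}
E\big[(1-q)^Kq^{\sum_sB_s}e^{\Psi(Z_n)}\big]\le(e^{z-1}/z)^n. \label{eq:mixcover}
\end{equation}

At $\zeta=Z_n$, we have $\widehat\lambda_t=q^{-1}\sum_{s>t}B_sp_s$. Given $\cF_n$, it has mean $\lambda_t$ and variance at most $\delta\lambda_t/q$. For $\widehat\lambda,\lambda\ge0$ and $v\in[0,1]$, we have $1+\lambda+v(\widehat\lambda-\lambda)\ge(1-v)(1+\lambda)$. So the first-order Taylor remainders of $\psi$ and $\psi'$, in integral form, are $O((\widehat\lambda-\lambda)^2/(1+\lambda))$. Therefore $E[\Psi(Z_n)\mid\cF_n]=\Psi+O(n\delta/q)$. Jensen's inequality over $B$ in \eqref{eq:mixcover} now gives
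\[
E[e^\Psi]\le(e^{z-1}/z)^n\exp\{2qK+qn\ln(1/q)+O(n\delta/q)\}.
\]
Together with \eqref{eq:tele}, this proves \eqref{eq:pgf}.

For part 1, take $z=1$. The main factor in \eqref{eq:pgf} is then the generating function of a binomial variable with parameters $K$ and $e^{-n/K}$. Markov's inequality and Hoeffding's lemma, with $\omega=e^{-4u}$, give the claim.

For part 2, let $a>0$ solve $a/(1-e^{-a})=C$, and take $z=a/C$. Use $\Pr(\phi_0\le1)\le\omega^{-1}E[\omega^{\phi_0}]$, let $\delta\to0$, and then let $\omega\to0$. This gives
\begin{equation}
\limsup\frac1K\ln\Pr(\phi_0\le1)\le\ln(1-e^{-a})+a-C-C\ln(a/C). \label{eq:exponent}
\end{equation}
In particular, it does not matter whether $X_0$ counts as visited. Now take $K$ i.i.d.\ $\Poi(a)$ variables. Then $\Pr_{\mathrm{unif}}(\phi_0=0)$ is the probability that all are positive, given that their sum is $n$. Conditioned to be positive, each has mean $C$. By the local central limit theorem, they are all positive with sum $n$ with probability $(1-e^{-a})^Ke^{o(K)}$. By Stirling's formula, their sum is $n$ with probability $\exp\{K(C-a+C\ln(a/C))+o(K)\}$. The ratio has exactly the exponent in \eqref{eq:exponent}. \qed

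\appendix

\section{Appendix A: Proof of Lemma \ref{lem:key}}\label{app:A}
For a non-negative $K\times K$ matrix $W$, write
\[
\lambda^W_t(x)\triangleq\sum_{s=t+1}^nW(X_{s-r},x).
\]
With $G\triangleq P^r$, we have $\lambda_t=\lambda^G_t$. We use two lemmas. The first bounds the cost of looking into the future through a matrix with small entries and bounded column sums.

\begin{lemma}\label{lem:mark}
Let $a_t$ and $g_{t,x}$ be as in Lemma \ref{lem:key}. Let $R$ and $R'$ be non-negative matrices such that $R+R'$ has entries at most $q\in(0,1]$ and column sums at most $\kappa\ge1$. Define
\[
A\triangleq\sum_{t,x}\xi_t(x)\big[\bar g_{t,x}(\lambda_t^{R+R'}(x))-\bar g_{t,x}(\lambda^R_t(x))\big],\qquad V\triangleq\sum_{t,x}a_t(x)p_t(x)\lambda^{R'}_t(x),
\]
and $\Gamma\triangleq qn\,(3+\ln(1+\kappa/q^2))$. For $0<\theta\le1/4$,
\[
\|A\|_2\le r\big(4\theta\|V\|_2+(\Gamma+2)/\theta\big).
\]
\end{lemma}
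\begin{proof}
Section \ref{sec:mark}.
\end{proof}

The column sums of $G$ can be arbitrarily large, even when its entries are small. The second lemma removes this obstacle, and with it all dependence on $K$. Let $\bpi>0$ be the stationary distribution of $P$; the chain need not start from it. Define
\[
S_x\triangleq\{y:\pi_y\ge\pi_x\},\qquad G(y,S_x)\triangleq\sum_{v\in S_x}G(y,v).
\]

\begin{lemma}\label{lem:route}
Let $0\le W\le G$ entrywise, and suppose that $W(y,x)\le q\,G(y,S_x)$ for all $x,y$. There is a non-negative matrix $R$, with entries at most $q$ and column sums at most $1$, such that for all $t$ and $x$,
\[
E\big[(\lambda^R_t(x)-\lambda^W_t(x))^2\mid\cF_t\big]\le10r^2q^2+8rq\,E[\lambda_t^W(x)\mid\cF_t].
\]
\end{lemma}
\begin{proof}
Section \ref{sec:route}.
\end{proof}

\subsection{Decomposition of $G$}
The sets $S_x$ are nested and $x\in S_x$. Hence, for every $y$ and $u\ge0$,
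\begin{equation}
\sum_xG(y,x)\,I(G(y,S_x)\le u)\le u. \label{eq:quant}
\end{equation}
Indeed, all the symbols $x$ counted here lie in the largest of their sets $S_x$.

Let $J$ be the largest integer with $2^J\le\delta^{-1/2}$, so that $1\le J\le\ell$. For $j=1,\ldots,J$, put $q_j\triangleq2^j\delta\le\sqrt\delta$ and
\[
W_j(y,x)\triangleq\min\{G(y,x),\delta\}\;I\big(2^{-j}<G(y,S_x)\le2^{1-j}\big).
\]
Define $W_*$ by $G=\sum_jW_j+W_*+(G-\delta)_+$, where the positive part is entrywise. By \eqref{eq:quant}, $W_j$ has row sums at most $2^{1-j}$, and $W_*\ge0$ has row sums at most $2^{-J}\le2\sqrt\delta$. In particular,
\begin{equation}
\sum_{t,x}w_t(x)\lambda^{W_j}_t(x)\le L\sum_x\lambda_0^{W_j}(x)\le2^{1-j}Ln. \label{eq:massj}
\end{equation}

Lemma \ref{lem:route} applies to $W_j$ with $q=q_j$. Let $R_j$ be the resulting matrix, and define
\[
\cE_j\triangleq\sum_{t,x}w_t(x)\,|\lambda^{R_j}_t(x)-\lambda_t^{W_j}(x)|.
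\]
Then
\begin{equation}
E[\cE_j^2]\overset{(a)}{\le}2n\sum_{t,x}E\big[w_t(\lambda^{R_j}_t-\lambda_t^{W_j})^2\big]\overset{(b)}{\le}2n\big(20nr^2q_j^2+8rq_j2^{1-j}Ln\big)\overset{(c)}{\le}72L^2\delta n^2. \label{eq:Ej}
\end{equation}
Step $(a)$ is the Cauchy-Schwarz inequality with $\sum_{t,x}w_t\le2n$. Step $(b)$ uses Lemma \ref{lem:route}, the $\cF_t$-measurability of $w_t$, and \eqref{eq:massj}. Step $(c)$ uses $q_j^2\le\delta$ and $r\le L$.

\subsection{Summing over the scales}
Let $R_{\le j}\triangleq R_1+\cdots+R_j$, with $R_{\le0}=0$. Coupling two Poisson variables shows that $|\bar g_{t,x}(\lambda)-\bar g_{t,x}(\lambda')|\le2a_t(x)\min\{1,|\lambda-\lambda'|\}$. Therefore
\begin{equation}
\Big|\sum_{t,x}\xi_t\big[\bar g_{t,x}(\lambda_t)-\bar g_{t,x}(\lambda_t^{R_{\le J}})\big]\Big|\le2Ln\eta+4L\sqrt\delta\,n+2\sum_{j=1}^J\cE_j. \label{eq:replace}
\end{equation}
By \eqref{eq:Ej} and $J\le L$, the right side satisfies the bound claimed in Lemma \ref{lem:key}. It remains to bound
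\[
\sum_{t,x}\xi_t\,\bar g_{t,x}(\lambda_t^{R_{\le J}})=\sum_{t,x}\xi_t\,g_{t,x}(0)+\sum_{j=1}^JA_j,
\]
where $A_j$ is the quantity $A$ of Lemma \ref{lem:mark} for $R=R_{\le j-1}$ and $R'=R_j$. The first term on the right is a sum of $r$ martingales. Its $L^2$ norm is at most $r\sqrt n\le r\sqrt\delta\,n$.

For $A_j$, we may take $q=2q_j\le1$ and $\kappa=J$, so that $\Gamma\lesssim2^j\delta n\ell$. By \eqref{eq:massj}, \eqref{eq:Ej} and $\sqrt\delta\le2^{-j}$,
\[
\|V\|_2\le2^{1-j}Ln+\|\cE_j\|_2\le11\cdot2^{-j}Ln.
\]
Choose $\theta=2^j\sqrt\delta/4\le1/4$. Since $\delta\ge1/n$, Lemma \ref{lem:mark} gives
\[
\|A_j\|_2\lesssim r\big(L\sqrt\delta\,n+\ell\sqrt\delta\,n+1/\sqrt\delta\big)\lesssim rL\sqrt\delta\,n.
\]
Summing over $j$ and using $rJ\le L$ finishes the proof of Lemma \ref{lem:key}. \qed

\section{Appendix B: Proofs of Lemmas \ref{lem:mark} and \ref{lem:route}}

\subsection{Proof of Lemma \ref{lem:mark}}\label{sec:mark}
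We summarise the future by a sparse random subsample of the trajectory. A subsample is used for a similar purpose, with a union bound, in \cite[Lemma 3.2]{DK}. Here we average exponential supermartingales over a prior, as in PAC-Bayesian arguments \cite{PB}. Adding an independent draw from the prior to the subsample makes the cost of this step independent of $K$.

Let $B_1,\ldots,B_n$ be i.i.d.\ $\Poi(q)$ and independent of the chain. Put
\[
Z_t(y)\triangleq\sum_{s=1}^tB_s\,I(X_{s-r}=y).
\]
For $t$, $x$ and $\zeta\in\N^{\cX}$, take $(\zeta(y)-Z_t(y))_+$ balls of each type $y$. Independently, colour each ball of type $y$ red with probability $R(y,x)/q$, colour it blue with probability $R'(y,x)/q$, and otherwise leave it uncoloured. Let $Y$ and $Y'$ be the numbers of red and blue balls. With $E'$ averaging over the colours only, define
\[
\gamma_t(x,\zeta)\triangleq E'\big[g_{t,x}(Y+Y')-g_{t,x}(Y)\big].
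\]
For fixed $\zeta$ and $B$, this is $\cF_{t-r}$-measurable and bounded by $2$ in absolute value.

Fix a residue class $c$ modulo $r$, and let $A^c$ be the part of $A$ with $t\in c$. Fix a sign and define
\[
\Phi(\zeta)\triangleq\sum_{t\in c}\sum_x\big[\pm\theta\,\xi_t(x)\gamma_t(x,\zeta)-\theta^2p_t(x)\gamma_t(x,\zeta)^2\big].
\]
Given $B$ and $\cF_{t-r}$, the variable $\theta\sum_x\xi_t\gamma_t$ has mean $0$, absolute value at most $1$, and variance at most $\theta^2\sum_xp_t\gamma_t^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning gives $E[e^{\Phi(\zeta)}]\le1$ for every fixed $\zeta$.

Let $\tau\triangleq(1+\kappa/q^2)^{-1}$, and consider the product geometric law $\varpi(\zeta)\triangleq\prod_y(1-\tau)\tau^{\zeta(y)}$. Let $Z'\sim\varpi$ be independent of everything else. Each of its coordinates has mean $q^2/\kappa$. Then
\begin{align}
1\ \ge\ E\Big[\sum_\zeta\varpi(\zeta)e^{\Phi(\zeta)}\Big]\ &\overset{(a)}{\ge}\ E\big[\tau^{\sum_sB_s}e^{\Phi(Z_n+Z')}\big]\nonumber\\
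&\overset{(b)}{\ge}\ E\big[\exp\{-qn\ln(1/\tau)+E[\Phi(Z_n+Z')\mid\cF_n]\}\big]. \label{eq:mix}
\end{align}
In $(a)$ we keep only the terms $\zeta=Z_n+\zeta'$ with $\zeta'\in\N^{\cX}$, for which $\varpi(\zeta)=\tau^{\sum_sB_s}\varpi(\zeta')$. Step $(b)$ is Jensen's inequality over $B$ and $Z'$.

Now condition on $\cF_n$ and take $\zeta=Z_n+Z'$. There are $Z_n(y)-Z_t(y)$ balls of type $y$ coming from $B$, and $Z'(y)$ further balls. By Poisson thinning, the first group yields independent $\Poi(\lambda^R_t(x))$ and $\Poi(\lambda^{R'}_t(x))$ numbers of red and blue balls. By the bound on the column sums, the expected number of coloured balls in the second group is at most $(q^2/\kappa)(\kappa/q)=q$. Hence
\begin{gather*}
\Big|E[\gamma_t(x,Z_n+Z')\mid\cF_n]-\big[\bar g_{t,x}(\lambda_t^{R+R'}(x))-\bar g_{t,x}(\lambda^R_t(x))\big]\Big|\le4q,\\
E[\gamma_t(x,Z_n+Z')^2\mid\cF_n]\le4a_t(x)\Pr(Y'\ge1\mid\cF_n)\le4a_t(x)\big(\lambda^{R'}_t(x)+q\big).
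\end{gather*}
Since $\sum_{t,x}|\xi_t(x)|\le2n$ and $\theta\le1/4$, it follows that
\[
E[\Phi(Z_n+Z')\mid\cF_n]\ge\pm\theta A^c-4\theta^2V-3qn.
\]
Insert this in \eqref{eq:mix} for both signs. The variable $\Upsilon\triangleq\theta|A^c|-4\theta^2V-\Gamma$ then satisfies $E[e^\Upsilon]\le2$. As $(\Upsilon_+)^2\le e^\Upsilon$, we get $\|\Upsilon_+\|_2\le2$, and so $\|A^c\|_2\le4\theta\|V\|_2+(\Gamma+2)/\theta$. Summing over the $r$ classes proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:route}}\label{sec:route}
The construction uses the classical device of watching a chain on a subset. The intensity that $x$ receives during an excursion from $S_x$ is credited, in expectation, to the state of $S_x$ where the excursion began.

Fix $x$. Let $Y_0,Y_1,\ldots$ be a chain with t.p.m.\ $G$, and let $T\triangleq\min\{k\ge1:Y_k\in S_x\}$. Define
\[
u(y)\triangleq E\Big[\sum_{k=0}^{T-1}W(Y_k,x)\ \Big|\ Y_0=y\Big].
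\]
The expectation of $\sum_{k<T}G(Y_k,S_x)$ is $\sum_{k\ge0}\Pr(T=k+1)\le1$. So the hypothesis on $W$ gives $0\le u\le q$. Set
\[
R(y,x)\triangleq u(y)\,I(y\in S_x),\qquad h(y)\triangleq u(y)\,I(y\notin S_x).
\]
Conditioning on the first step gives $u=W(\cdot,x)+Gh$. Equivalently,
\begin{equation}
R(\cdot,x)-W(\cdot,x)=Gh-h. \label{eq:poisson}
\end{equation}
Therefore
\[
\pi_x\sum_yR(y,x)\ \overset{(a)}{\le}\ \sum_y\pi_yR(y,x)\ \overset{(b)}{=}\ \sum_y\pi_yW(y,x)\ \overset{(c)}{\le}\ \pi_x.
\]
Step $(a)$ holds because $R(\cdot,x)$ is supported on $S_x$. Step $(b)$ follows from \eqref{eq:poisson} and $\bpi G=\bpi$, and step $(c)$ from $W\le G$. So the column sums of $R$ are at most $1$.

For any starting state and any $k\ge1$, \eqref{eq:poisson} gives
\begin{equation}
\sum_{j=0}^{k-1}(R-W)(Y_j,x)=h(Y_k)-h(Y_0)-\sum_{j=0}^{k-1}\big(h(Y_{j+1})-Gh(Y_j)\big). \label{eq:mart}
\end{equation}
The last sum is a martingale, with second moment $\sum_{j<k}E[h(Y_{j+1})^2-(Gh(Y_j))^2]$. Pointwise,
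\[
h^2-(Gh)^2\le u^2-(Gh)^2=W(\cdot,x)(u+Gh)\le2q\,W(\cdot,x).
\]
After a shift of the index, that second moment is at most $q^2+2q\sum_{j<k}E[W(Y_j,x)]$. So the left side of \eqref{eq:mart} has second moment at most
\begin{equation}
4q^2+4q\sum_{j<k}E[W(Y_j,x)]. \label{eq:prog}
\end{equation}

Finally, $\lambda^R_t(x)-\lambda^W_t(x)=\sum_{s=t+1-r}^{n-r}(R-W)(X_s,x)$. Fewer than $r$ terms have $s<t$, and each is at most $q$ in absolute value. The other terms form at most $r$ progressions of step $r$. Given $\cF_t$, the states along each progression form a chain with t.p.m.\ $G$. By \eqref{eq:prog} and the Cauchy-Schwarz inequality,
\[
E\big[(\lambda^R_t(x)-\lambda^W_t(x))^2\mid\cF_t\big]\le2r^2q^2+2r\big(4rq^2+4q\,E[\lambda^W_t(x)\mid\cF_t]\big),
\]
which is the stated bound. \qed

\end{document}
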